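# Iterating simulation based policy improvement to optimality – margin, entropy and the cost of the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many simulator calls are needed to solve a stochastic control problem with $T$ dates, finitely many actions, bounded rewards and an arbitrary state space. We start from an input policy, or a guess of the value function, whose error is uniformly bounded by a known constant. Under a conditional margin condition with exponent $\alpha$, and with all other parameters fixed, the worst-case cost of a small root-mean-square error $\epsilon$ lies between $c\,e^{cT^{1/(1+\alpha)}}\epsilon^{-2}$ and $e^{CT^{1/(1+\alpha)}\log T}\epsilon^{-2}$. The dependence on the horizon is therefore subexponential, and the margin exponent determines its order. The upper bound is attained by a regularized policy iteration followed by a multilevel version of Howard's iteration. Without any margin condition, we show that the cost is governed by the largest entropy of a nearly optimal strategy. For every control problem, this entropy determines, up to logarithmic factors, the logarithm of the cost of valuing its bounded path-dependent perturbations from the worst starting state.

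**Key words.** Stochastic control, Optimal stopping, Policy iteration, Multilevel Monte Carlo, Margin condition

**AMS subject classifications.** 65C05, 90C40, 93E20, 60G40

## 1. Introduction

When the state of a control problem is high-dimensional, often the only available access to its dynamics is a simulator. Nested simulation avoids the curse of dimensionality, but at a cost exponential in the number of dates $T$. The sparse sampling method of [17] is of this kind, and the multilevel recursion of [1] reaches accuracy $\epsilon$ at cost $\exp(O(T+\log(1/\epsilon)))$, see [3]. In general the exponential is unavoidable, because a reward can be hidden at one leaf of a binary tree [17].

In practice one rarely starts from nothing. Usually a reasonable policy is at hand, and it is improved by Howard's iteration [15], which was developed for optimal stopping in [18]. Belomestny, Ladkau and Schoenmakers [4] analyzed one improvement step carried out by inner simulations. Their multilevel estimator values the improved policy at a cost that is typically $\epsilon^{-5/2}$. The key hypothesis is a margin condition: stopping and continuing are within $\delta$ of each other with probability at most $D\delta^\alpha$ (see also [2, 11]). Every further step adds a level of nesting, and Howard's iteration may need about $T$ steps. This leaves the question of what it costs to reach the optimum.

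Margin and gap assumptions have since been used to improve the dependence on $\epsilon$. To our knowledge, the resulting worst-case bounds are all at least exponential in the horizon. For optimal stopping under a margin condition, [24] gives an unbiased estimator with variance and expected cost bounded by $O(10^{T^2})$. The gap-dependent bounds of [16] assume finitely many successor states and contain the $T$-th power of their number. The bounds of [14] depend on a count of nearly optimal nodes of the planning tree. For entropy-regularized problems with a fixed discount factor, [13, 20] obtain a cost polynomial in $1/\epsilon$.

In this paper we show that the margin condition changes the dependence on the horizon itself. Suppose that the input policy loses at most $B$ from every state, and that the optimal action values satisfy the margin condition conditionally on the previous state. Put
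$$m:=\max\{1,(TDB^\alpha)^{1/(1+\alpha)}\}.\tag{1.1}$$
With $K$ actions and $\Lambda=\log(TKD)$, the optimal value can be computed with
$$\exp\big(C_\alpha\Lambda(m+\Lambda\log K)\big)\,\epsilon^{-2}$$
expected calls (Theorem 5.2). For $B\le1$ and $\epsilon\le B/64$, every algorithm needs a constant times $2^{\min(m,T)/10}(B/\epsilon)^2$ calls on some such problem (Theorem 6.1). In the typical case $\alpha=1$, with $B,D,K$ fixed, the horizon thus enters through $\exp(\sqrt T)$, up to a factor of order $\log T$ in the exponent.

Behind this lies a result that needs no margin condition. Let $\mathcal H(B)$ be the largest entropy of a randomized strategy that loses at most $B$. Then $O((1+\mathcal H(B))\log(TK/\epsilon))$ simulation based improvement steps suffice (Theorem 4.1). Conversely, for every control problem, valuing its path-dependent perturbations of size $B\le1$ to accuracy $B/8$ takes at least $e^{\mathcal H(B)/4}/(4TK)$ calls in the worst case over starting states (Theorem 6.2). In deterministic search and open-loop planning, it is known that the number of nearly optimal action sequences controls the cost [5, 9]. Our result is a counterpart for feedback control with arbitrary random transitions.

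Several ingredients of the method are borrowed. Policy iteration is a Newton method [21], and its entropy-regularized version converges quadratically near the solution [6, 19]. The constants there depend on the horizon, and we need a version in which they do not. Ending the problem at a geometric time with a guessed value appears in [8, 10], and [8] also lengthens that time gradually. Decreasing temperatures are studied in [23]. The multilevel part builds on [1, 4, 12] and on the randomization of levels in [22].

Section 2 contains the model and the assumptions. The regularized iteration is introduced in Section 3, and its cost is bounded in Section 4. Section 5 adds the multilevel iteration, and Section 6 gives the lower bounds. The proofs are collected in Section 7.

## 2. Policy iteration for stochastic control

Let $T,K\ge2$. Decisions are taken at the dates $j=0,\dots,T-1$. The state $X_j$ lies in a standard Borel space. In state $x$ one chooses an action $a$ from a known nonempty set $\mathcal A_j(x)\subset\{1,\dots,K\}$, receives $r_j(x,a)\in[-1,1]$, and moves to a state with law $P_j(\cdot\,|x,a)$. All data are measurable. The optimal values are given by $Y^*_T=0$ and
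$$Q^*_j(x,a)=r_j(x,a)+P_jY^*_{j+1}(x,a),\qquad Y^*_j(x)=\max_aQ^*_j(x,a).$$
Let $a^*_j(x)$ be the smallest maximizer, and call $g_j(x,a):=Y^*_j(x)-Q^*_j(x,a)$ the *gap* of $a$.

A simulator call at $(j,x,a)$ returns the reward and an independent successor state. Cost means the number of calls, and accuracy means root-mean-square error. Our algorithms call the simulator only at the starting state and at states they have generated. The lower bounds allow calls anywhere. We write $\|\cdot\|$ for the supremum over all arguments, including the date. The letters $C$ and $C_\alpha$ denote constants that are absolute, respectively depend only on $\alpha$.

**Definition 2.1.** A *strategy* started at $(j,x)$ chooses at each date $i\ge j$ a probability vector $p_i$ on $\mathcal A_i(X_i)$ and draws the action $A_i$ from it. The vector is a measurable function of the history and of an independent auxiliary random element $\zeta$. A *policy* is a rule that draws $p_i$ afresh from a law depending only on $(i,X_i)$.

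A policy defines a strategy for every start. Random vectors $p_i$ are allowed because they will be computed from inner simulations. With $\mathsf h(p)=-\sum_ap_a\log p_a$, the regret and the entropy of a strategy are
$$\mathrm{Reg}:=\mathbb E\sum_{i=j}^{T-1}g_i(X_i,A_i),\qquad \mathrm{Ent}:=\mathbb E\sum_{i=j}^{T-1}\mathsf h(p_i).$$
By telescoping, the regret equals $Y^*_j(x)$ minus the expected total reward.

**Definition 2.2.** For $\delta>0$, let $\mathcal H(\delta)$ be the supremum of $\mathrm{Ent}$ over all starts and all strategies with $\mathrm{Reg}\le\delta$.

Every strategy satisfies
$$\mathrm{Ent}\le\mathcal H(\delta)\max\{1,\mathrm{Reg}/\delta\}.\tag{2.1}$$
Indeed, if $\mathrm{Reg}>\delta$, follow the strategy with probability $\delta/\mathrm{Reg}$ and follow $a^*$ otherwise, with the coin included in $\zeta$. This multiplies both regret and entropy by $\delta/\mathrm{Reg}$.

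The input of our method is a family of functions $U_j$ with $U_T=0$. We require an unbiased estimator of $U_j(x)$ that is bounded by $T$ in absolute value and costs at most $T$ calls. For the value of an input policy, one simulated trajectory is such an estimator. Put $w_j:=Y^*_j-U_j$.

**Assumption (I).** There is a known $B>0$ such that, for all starts $(j,x)$, all dates $u\ge j$ and all strategies $\pi,\pi'$,
$$\mathbb E^\pi_{j,x}w_u(X_u)-\mathbb E^{\pi'}_{j,x}w_u(X_u)\le B.$$

This always holds with $B=4T$. It holds with the stated $B$ in each of the following cases.

* $U$ is the value of an input policy with regret at most $B$ from every start.
* $U=0$ and $0\le Y^*\le B$.
* $U=0$, and the problem is one of optimal switching, driven by an uncontrolled Markov process, with all switches allowed at costs in $[0,B]$. Here the optimal values of two modes differ by at most $B$, although each may be of order $T$.

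For the margin condition, let $N_j(y,\delta)$ be the number of actions $a\ne a^*_j(y)$ with $g_j(y,a)\le\delta$.

**Assumption (M).** There are known $\alpha>0$ and $D\ge1$ such that, for all $j\le T-2$, $x$, $a$ and $\delta>0$,
$$\int N_{j+1}(y,\delta)\,P_j(dy|x,a)\le D\delta^\alpha .$$

For optimal stopping with cash-flow $Z$ and optimal continuation value $C^*$, this reads $\mathbb P(|C^*_{j+1}-Z_{j+1}|\le\delta\,|\,X_j)\le D\delta^\alpha$. It differs from condition (3.2) of [4] in being conditional and in referring to the optimal policy.

As an example, suppose that the reward of each action contains its own independent additive shock. Let the shocks have densities bounded by $\varrho$, be observed before the decision, and have no effect on the transitions. Summing over pairs of actions gives (M) with $\alpha=1$ and $D=\max(1,K^2\varrho)$.

**Remark 2.3.** These assumptions do not make Howard's iteration fast. Consider stopping the deterministic cash-flow $Z_j=(1-j/T)/2$ for $j<T-1$, $Z_{T-1}=1$, with the input policy "stop at once". Then $B=1$ and all non-optimal actions have gap at least $1/2$. Nevertheless, each iteration corrects only one date.

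## 3. Simulation based policy iteration

We embed the problem in a family indexed by a killing rate $\lambda\in[0,1]$ and a temperature $\theta>0$. For a start $(j,x)$, mark each date $i>j$ with probability $\lambda$, independently of everything else. Let $\nu$ be the first marked date, or $T$ if no date before $T$ is marked. For a policy $\pi$ define
$$V^\pi_j(x):=\mathbb E^\pi_{j,x}\Big[\sum_{i=j}^{\nu-1}\big(r_i(X_i,A_i)+\theta\mathsf h(p_i)\big)+U_\nu(X_\nu)\Big],\qquad V^\pi_T:=0,$$
$$G^\pi_j:=r_j+P_j\big[(1-\lambda)V^\pi_{j+1}+\lambda U_{j+1}\big].$$
For a vector $q$ put $\mathsf L(q)=\theta\log\sum_ae^{q_a/\theta}$ and $\mathsf s(q)_a=e^{(q_a-\mathsf L(q))/\theta}$. With $\mathrm{KL}$ denoting relative entropy,
$$\langle p,q\rangle+\theta\mathsf h(p)=\mathsf L(q)-\theta\,\mathrm{KL}(p\,\|\,\mathsf s(q)).\tag{3.1}$$
Hence $V=\sup_\pi V^\pi$ solves $V_j=\mathsf L(G_j)$, where $G$ is formed from $V$ as $G^\pi$ is from $V^\pi$. The supremum is attained by the policy $\pi^\circ=\mathsf s(G)$. We call $\mathcal E^\pi:=V-V^\pi\ge0$ the *defect* of $\pi$. We say that $\pi$ is *centred* at $(\lambda,\theta)$ if $\|\mathcal E^\pi\|\le\theta/4$.

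An *improvement step* turns $\pi$ into the following policy $\widehat\pi$. At $(j,x)$, simulate for each action $a$ a set of $M$ inner trajectories that begin with $a$ and then follow $\pi$. On each of them record
$$r_j(x,a)+\sum_{j<i<\nu}\big(r_i(X_i,A_i)+\theta\mathsf h(p_i)\big)$$
plus an estimate of $U_\nu(X_\nu)$. Let $\widehat G(a)$ be the average, and use the vector $\mathsf s(\widehat G)$. Each recorded value has mean $G^\pi_j(x,a)$ and absolute value at most $R:=T(2+\theta\log K)$.

**Proposition 3.1.** *If $\|\mathcal E^\pi\|\le\eta\le\theta$, then*
$$\|\mathcal E^{\widehat\pi}\|\le\frac{\eta^2}{\theta}+4TR\sqrt{K/M}.$$
*If $\lambda=1$, the bound holds for every $\pi$, without the first term.*

From now on we take $M=\lceil K(32TR/\theta)^2\rceil$, so that the second term is at most $\theta/8$. Since $1/9+1/8<1/4$, one step turns a policy with defect at most $\theta/3$ into a centred one. The size of this region of attraction does not depend on $T$.

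At $\lambda=1$ one step produces a centred policy. We want to arrive at $\lambda=0$ with a small temperature. The speed at which the parameters may be moved is controlled by
$$F(\lambda,\theta):=\sup\ \mathbb E\sum_{i=j}^{\nu-1}\big(\theta\mathsf h(p_i)-g_i(X_i,A_i)\big),$$
where the supremum is over all starts and strategies. Note that $F$ is nonnegative and nondecreasing in $\theta$.

**Proposition 3.2.** *Assume (I). Let $\pi$ be centred at $(\lambda,\theta)$, and let $n\ge1$ be an integer.*

(i) *If $F(\lambda,2\theta)+B1_{\lambda>0}\le n\theta$ and $\theta/2\le\theta'\le\theta$, then $40n$ improvement steps yield a policy centred at $(\lambda,\theta')$.*

(ii) *Let $\lambda>0$, and let either $\lambda'=\lambda/2$, or $\lambda'=0$ and $\lambda\le1/T$. If $F(\mu,\theta)+B\le n\theta$ for all $\mu\in[\lambda',\lambda]$, then $40n$ improvement steps yield a policy centred at $(\lambda',\theta)$.*

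(iii) *If $\lambda=0$, the regret of $\pi$ in the original problem is at most $\theta/2+F(0,2\theta)$ from every start.*

## 4. Standard Monte Carlo approach

We first carry out all steps by plain nested simulation. If one decision of $\pi$ costs at most $c$ calls, one decision of $\widehat\pi$ costs at most $KMT(c+2)$. Start from the policy that takes the first admissible action. After $n$ steps, one decision costs at most
$$2(2KTM_{\max})^n,\tag{4.1}$$
where $M_{\max}$ belongs to the lowest temperature used.

**Theorem 4.1.** *Assume (I), and let $H\ge1$ be a known integer with $\mathcal H(B)\le H$. Let $0<\epsilon\le\min(1,B)$ and $\Lambda_\epsilon=\log(TK/\epsilon)$. Then $CH\Lambda_\epsilon$ improvement steps yield a policy with regret at most $\epsilon$ from every start. Each of its decisions costs at most*
$$\exp(CH\Lambda_\epsilon^2)$$
*calls. A bound of the same form holds for estimating $Y^*_j(x)$ with accuracy $\epsilon$.*

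**Corollary 4.2.** *The cost bound of Theorem 4.1 takes the following forms.*

(i) *For optimal stopping with a cash-flow in $[0,1]$ and $k$ exercise rights, at most one per date, it is $\exp(Ck\Lambda_\epsilon^3)$. No input policy is needed.*

(ii) *Under (I), if every action other than $a^*$ has gap at least $\Delta>0$, it is $\exp(C(1+B/\Delta)\Lambda_\epsilon^3)$.*

For $k=1$, part (i) may be compared with the bound of [7], which is polynomial in $T$ for fixed $\epsilon$ but at least exponential in $1/\epsilon$. Part (ii) is quasi-polynomial in $T$ when $B/\Delta$ is bounded, whatever the number of successor states.

Under (M) it pays to lower the temperature while the horizon is being lengthened.

**Theorem 4.3.** *Assume (I) and (M), and let $m$ be given by (1.1). Let $0<\epsilon\le1$ and $\Lambda'=\log(TKD/\epsilon)$. Then $C_\alpha(m+\Lambda'\log K)$ improvement steps yield a policy with regret at most $\epsilon$ from every start. Each of its decisions costs at most $\exp(C_\alpha\Lambda'(m+\Lambda'\log K))$ calls.*

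**Discussion.** The number $m$ has a simple meaning. A strategy with regret $B$ can afford $n$ deviations with gap $B/n$. By (M), a trajectory offers on average at most $TD(B/n)^\alpha$ such deviations. The two numbers agree at $n=m$.

## 5. Multilevel Monte Carlo approach

The bound of Theorem 4.3 is not polynomial in $1/\epsilon$. We therefore use it only to reach the fixed regret $\sigma_0$ defined by
$$\sigma_0^\beta=\frac{\beta}{6C_1T^3K^2D},\qquad\beta:=\min(\alpha,1),\quad C_1:=2\cdot10^5.\tag{5.1}$$
From there we apply Howard's iteration, and each iteration becomes one level of a multilevel estimator. Put $\sigma_l=2^{-l}\sigma_0$ and
$$n_0=n_1=\frac{24T^4}{\sigma_0^2},\qquad n_k=\frac{4^{-k}2^{-k\beta/2}}{TK},\quad k\ge2.$$

Let $\pi^0$ be a policy with regret at most $\sigma_0$ from every start. We define recursively policies $\pi^l$, with unregularized action values $Q^l$, and random variables $\Delta^l$ and $\widehat Q^l$. Every use of one of these objects is made with fresh randomness.

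* $\Delta^0_j(x,a)$ is the total reward of a trajectory that begins with $a$ and then follows $\pi^0$.
* With independent Poisson variables $J_{l,k}$ of mean $4^ln_k$ and independent copies $\Delta^{k,(i)}$ of $\Delta^k$,
$$\widehat Q^l_j(x,a):=\sum_{k=0}^l\frac1{4^ln_k}\sum_{i=1}^{J_{l,k}}\Delta^{k,(i)}_j(x,a).\tag{5.2}$$
* The policy $\pi^{l+1}$ computes for each action the median of three copies of $\widehat Q^l$, and takes the first action with the largest median.
* For $k\ge1$, simulate a trajectory $(X_i,A_i)$ that begins with $a$ and then follows $\pi^k$. At each $X_i$ with $i>j$, draw also an action $A_i'$ from $\pi^{k-1}$. Set
$$\Delta^k_j(x,a):=\sum_{i=j+1}^{T-1}1_{A_i\ne A'_i}\big(\widehat Q^{k-1}_i(X_i,A_i)-\widehat Q^{k-1}_i(X_i,A'_i)\big).\tag{5.3}$$

Finally, with independent Poisson variables $J_k$ of mean $n_k$, let
$$\widehat Q^\infty_j(x,a):=\sum_{k=0}^\infty\frac1{n_k}\sum_{i=1}^{J_k}\Delta_j^{k,(i)}(x,a).$$
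Since $\sum_kn_k<\infty$, this sum has almost surely finitely many terms. It is simulated by drawing their total number first.

**Complexity analysis.** Recall that $\Lambda=\log(TKD)$.

**Proposition 5.1.** *Assume (M), and suppose that one decision of $\pi^0$ costs at most $c_0$ calls. Then $\widehat Q^\infty_j(x,a)$ has mean $Q^*_j(x,a)$, variance at most $1$, and expected cost at most $e^{C_\alpha\Lambda}(1+c_0)$.*

Combining this with Section 4 gives the main upper bound.

**Theorem 5.2.** *Assume (I) and (M), and put*
$$\mathcal W:=\exp\big(C_\alpha\Lambda(m+\Lambda\log K)\big).$$
*Every $Q^*_j(x,a)$ has an unbiased estimator with variance at most $1$ and expected cost at most $\mathcal W$. For $0<\epsilon\le1$, the value $Y^*_j(x)$ can be estimated with accuracy $\epsilon$ at expected cost at most $\mathcal W\epsilon^{-2}$.*

*For the stopping problems of Corollary 4.2(i) that satisfy (M), the same holds with $\mathcal W=\exp(C_\alpha k\Lambda^3)$.*

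If only one action is admissible at the start, the estimator is unbiased for the value itself. This is the case for a Bermudan option that cannot be exercised at time $0$. Under the conditional form of the margin condition, the factor $10^{T^2}$ of [24] is thus replaced by a quasi-polynomial one.

## 6. Lower bounds

The quantity $m$ in Theorem 5.2 cannot be replaced by a smaller power of $T$.

**Theorem 6.1.** *Let $\alpha>0$, $D\ge1$, $0<B\le1$ and $0<\epsilon\le B/64$. Suppose that an algorithm estimates the initial value with accuracy $\epsilon$ for all problems with $T$ dates and two actions that satisfy (M), and (I) with $U=0$. Then on one of these problems its expected cost is at least*
$$10^{-5}\,2^{\min(m,T)/10}\,(B/\epsilon)^2 .$$

**Discussion.** Fix $\alpha$, $D$, $K$ and $B\le1$. Let $\mathcal C(T,\epsilon)$ be the least worst-case expected cost of accuracy $\epsilon$ under (I) and (M). Theorems 5.2 and 6.1 give
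$$c\exp\big(cT^{1/(1+\alpha)}\big)\le\epsilon^2\,\mathcal C(T,\epsilon)\le\exp\big(c'T^{1/(1+\alpha)}\log T\big)\tag{6.1}$$
for all $T\ge2$ and $\epsilon\le B/64$, with $c,c'>0$ independent of $T$ and $\epsilon$.

The conditional form of (M) is needed for this. Take the problems of Theorem 6.1 with $D=(T/B)^\alpha$, so that $m=T$. Add an initial step that enters the problem with probability $1/D$ and otherwise ends it. The unconditional margin condition then holds with constant $1$ under every strategy. Yet the polynomially small accuracy $B/(64D)$ requires a constant times $2^{T/10}$ calls.

The next result concerns an arbitrary individual problem $\mathcal M$. For a start $(j,x)$, a *$B$-perturbation* of $\mathcal M$ records the history in the state and adds to the last reward a measurable bonus
$$b(x_j,a_j,\dots,x_{T-1},a_{T-1})\in[0,B].$$
In every such perturbation, the optimal policy of $\mathcal M$ is an input policy with regret at most $B$.

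Consider algorithms that know $\mathcal M$ completely, but learn about $b$ only through simulator calls. For each start, take the least worst-case expected cost of valuing all $B$-perturbations with accuracy $B/8$. Let $\mathcal N(\mathcal M,B)$ be the supremum of this cost over the starts.

**Theorem 6.2.** *For every problem $\mathcal M$ as in Section 2 and every $0<B\le1$,*
$$\frac{e^{\mathcal H(B)/4}}{4TK}\le\mathcal N(\mathcal M,B)\le\exp\big(C(1+\mathcal H(B))\log^2(TK/B)\big).$$

So, along any family of problems, $\mathcal N$ is quasi-polynomial in $TK/B$ if and only if $\mathcal H(B)$ is polylogarithmic in $TK/B$.

**Concluding remarks.** A factor $\log T$ remains between the exponents in (6.1), and we do not know whether it can be removed. The constants and the inner sample sizes are far too large for direct use. The results identify the order of the complexity and do not provide a practical implementation.

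## 7. Proofs

### 7.1. Proof of Proposition 3.1

By (3.1), the defect of any policy $\tau$, with random vector $\tilde p$ at $(j,x)$, satisfies
$$\mathcal E^\tau_j(x)=\mathbb E\big[\theta\,\mathrm{KL}(\tilde p\,\|\,p^\circ)+(1-\lambda)\langle\tilde p,P_j\mathcal E^\tau_{j+1}(x,\cdot)\rangle\big],\qquad p^\circ:=\mathsf s(G_j(x,\cdot)).\tag{7.1}$$
Let $\phi(t)=t(2\eta-t)/\theta$. On $[0,\eta]$ this function is concave and increasing, with $\phi(0)=0$ and $\phi\le\eta^2/\theta\le\theta$. We show that $\phi(\mathcal E^\pi)$ is almost a supersolution of (7.1) for $\tau=\widehat\pi$.

Fix $(j,x)$ and drop it from the notation. Put
$$p=\mathsf s(G^\pi),\qquad d=G-G^\pi=(1-\lambda)P_j\mathcal E^\pi_{j+1},\qquad f=(1-\lambda)P_j\phi(\mathcal E^\pi_{j+1}).$$
The entries of $d$ lie in $[0,\eta]$. Let $\bar d$ and $v$ be their mean and variance under $p$. By (3.1) we have $V^\pi\le\mathsf L(G^\pi)$, so Jensen's inequality gives
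$$\mathcal E^\pi\ge\mathsf L(G)-\mathsf L(G^\pi)=\theta\log\langle p,e^{d/\theta}\rangle\ge\bar d .$$
Since $e^t\le1+t+t^2$ for $|t|\le1$,
$$\theta\,\mathrm{KL}(p\,\|\,p^\circ)=\theta\log\langle p,e^{(d-\bar d)/\theta}\rangle\le v/\theta .$$
Concavity and $\phi(0)=0$ give $f_a\le\phi(d_a)$, hence $\langle p,f\rangle\le\phi(\bar d)-v/\theta$. The variance terms cancel, and we obtain
$$\theta\,\mathrm{KL}(p\,\|\,p^\circ)+\langle p,f\rangle\le\phi(\bar d)\le\phi(\mathcal E^\pi).\tag{7.2}$$

Now let $\widehat p=\mathsf s(\widehat G)$ and $\xi=\max_a|\widehat G(a)-G^\pi(a)|$. Then $\mathbb E\xi\le\bar\xi:=R\sqrt{K/M}$. The quantity $\theta\log(p_a/p^\circ_a)+d_a$ does not depend on $a$. Therefore replacing $p$ by $\widehat p$ changes the left side of (7.2) by
$$\theta\,\mathrm{KL}(\widehat p\,\|\,p)+\langle\widehat p-p,f-d\rangle .$$
The first term is at most $2\xi$, because $\theta|\log(\widehat p_a/p_a)|\le2\xi$. Differentiating $\mathsf s$ along the segment from $G^\pi$ to $\widehat G$ gives $\|\widehat p-p\|_1\le2\xi/\theta$. As $|f_a-d_a|\le\theta$, the second term is also at most $2\xi$.

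Backward induction in (7.1) now yields
$$\mathcal E_j^{\widehat\pi}\le\phi(\mathcal E^\pi_j)+4(T-j)\bar\xi,$$
which proves the first claim. If $\lambda=1$, then $p=p^\circ$ for every $\pi$, and (7.1) gives $\mathcal E^{\widehat\pi}\le2\bar\xi$. ∎

### 7.2. Proof of Proposition 3.2

We let trajectories run until $T$ regardless of the marks, so that $\nu$ is independent of the trajectory. Telescoping $Y^*$ gives
$$V^\pi_j(x)-Y^*_j(x)=\mathbb E^\pi\Big[\sum_{i=j}^{\nu-1}\big(\theta\mathsf h(p_i)-g_i(X_i,A_i)\big)-w_\nu(X_\nu)\Big].$$
Applying this to the policies $a^*$ and $\pi^\circ$, we get
$$-\mathbb E^{a^*}w_\nu(X_\nu)\le V_j(x)-Y^*_j(x)\le F(\lambda,\theta)-\mathbb E^{\pi^\circ}w_\nu(X_\nu).\tag{7.3}$$

*Parts (i) and (iii).* Write $V[t]$ to indicate the temperature. Let $\pi$ be centred at $(\lambda,t)$, and put $S=\mathbb E^\pi\sum_{i=j}^{\nu-1}\mathsf h(p_i)$. By (7.3) and (I),
$$tS=V^\pi[2t]-V^\pi[t]\le V[2t]-V[t]+t/4\le F(\lambda,2t)+B1_{\lambda>0}+t/4.\tag{7.4}$$
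For $\lambda=0$ we used here that $w_\nu=w_T=0$.

If $\lambda=0$ and $t=\theta$, then $Y^*\le V$, and the expected reward of $\pi$ is $V^\pi-\theta S$. So (7.4) proves (iii).

For (i), divide $[\theta',\theta]$ into $40n$ equal parts. Consider consecutive temperatures $t\ge t'$, so that $t-t'\le t'/(40n)$, and a policy centred at $(\lambda,t)$. By (7.4), $S\le2n+1/4$. Since $V[t']\le V[t]$, its defect at $t'$ is at most
$$\frac t4+(t-t')S\le\frac{t'}4+\frac{t'}{40n}\Big(2n+\frac12\Big)\le\frac{t'}3.$$
One improvement step makes it centred at $(\lambda,t')$, and (i) follows by induction.

*Part (ii).* Divide $[\lambda',\lambda]$ into $40n$ equal parts, and consider consecutive rates $\mu>\mu'$. Primes refer to the problem with rate $\mu'$. Couple the marks so that every $\mu'$-mark is a $\mu$-mark, and let $\Gamma=\{\nu<\nu'\}$. In both cases of (ii),
$$\mathbb P(\Gamma)\le(\mu-\mu')\min(T,1/\mu)\le\rho:=\frac1{40n}.$$
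For every policy $\tau$, the Markov property gives
$$V'^{\,\tau}_j(x)=V^\tau_j(x)+\mathbb E^\tau\big[1_\Gamma\,(V'^{\,\tau}_\nu-U_\nu)(X_\nu)\big].$$
Apply this to a policy $\pi$ centred at $(\mu,\theta)$ and to the optimal policy $\pi'$ at $(\mu',\theta)$. With $\psi=V'-U$, subtraction gives
$$\mathcal E'^{\,\pi}_j(x)\le\frac\theta4+\mathbb E^{\pi'}[1_\Gamma\psi_\nu(X_\nu)]-\mathbb E^{\pi}[1_\Gamma\psi_\nu(X_\nu)]+\rho\|\mathcal E'^{\,\pi}\|.\tag{7.5}$$

Fix a date $u$ with $j<u<T$, and write $\psi_u=w_u+(V'_u-Y^*_u)$. Let $\tilde\nu$ be the terminal date for rate $\mu'$ and starting date $u$. Let $\tilde\pi$ follow $\pi$ before $u$ and $a^*$ from $u$ on. By (I), and by (7.3) applied at date $u$,
$$\begin{aligned}\mathbb E^{\pi'}\psi_u(X_u)-\mathbb E^\pi\psi_u(X_u)&\le B+F(\mu',\theta)+\mathbb E^{\tilde\pi}w_{\tilde\nu}(X_{\tilde\nu})-\mathbb E^{\pi'}w_{\tilde\nu}(X_{\tilde\nu})\\&\le2B+F(\mu',\theta)\le2n\theta .\end{aligned}$$
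The pair $(\nu,\Gamma)$ is independent of the trajectory. So (7.5) implies
$$\|\mathcal E'^{\,\pi}\|\le\frac{1/4+2n\rho}{1-\rho}\,\theta\le\frac{0.3}{0.975}\,\theta<\frac\theta3 .$$
Again one step restores centredness, and (ii) follows. ∎

### 7.3. Proof of Theorem 4.1 and Corollary 4.2

We may assume $B\le4T$ and $H\le\lceil T\log K\rceil$. Put $\theta_0=B/(2H)$ and let $\theta\le\theta_0$. Given a strategy, apply (2.1) to the strategy that follows it before $\nu$ and follows $a^*$ afterwards. Since $2\theta H\le B$,
$$2\theta\,\mathrm{Ent}-\mathrm{Reg}\le2\theta H\max\{1,\mathrm{Reg}/B\}-\mathrm{Reg}\le2\theta H .$$
Hence $F(\lambda,2\theta)\le2H\theta$ for every $\lambda$.

One step gives a policy centred at $(1,\theta_0)$. Applying Proposition 3.2(ii) $\lceil\log_2T\rceil+1$ times with $n=4H$ leads to $(0,\theta_0)$. Applying part (i) $\lceil\log_2(3B/(2\epsilon))\rceil$ times with $n=2H$ leads to $(0,\epsilon/(3H))$. By part (iii), the regret is then at most $\epsilon$.

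The number of steps is at most $CH\Lambda_\epsilon$, and $\log M_{\max}\le C\Lambda_\epsilon$. So (4.1) gives the cost bound. To estimate the value, use regret $\epsilon/2$ and average the rewards of $\lceil4T^2/\epsilon^2\rceil$ trajectories.

For Corollary 4.2(i), take $U=0$ and $B=k$. Condition on $\zeta$ and on the path of the uncontrolled underlying process. A sequence of actions then has probability $\prod_ip_i(a_i)$, and at most $(T+1)^k$ sequences are admissible. Thus $\mathrm{Ent}=-\mathbb E\log\prod_ip_i(A_i)\le k\log(T+1)$.

For part (ii), identity (3.1) gives, at any state and any temperature,
$$\theta\mathsf h(p)-\langle p,g\rangle\le\theta\log\sum_ae^{-g_a/\theta}\le\theta\min\Big\{\log K,\sum_{a\ne a^*}e^{-g_a/\theta}\Big\}.\tag{7.6}$$
Take $\theta=\Delta/\log(TK)$ and sum over the dates. This yields $\mathcal H(B)\le1+(B/\Delta)\log(TK)$. ∎

### 7.4. Proof of Theorem 4.3

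Without increasing $m$, we may assume $(TD)^{-1/\alpha}\le B\le4T$. Then $m\le4TD$. We have
$$\sum_{a\ne a^*}e^{-g_i(y,a)/\theta}=\int_0^\infty N_i(y,\theta t)e^{-t}\,dt .$$
Use the first bound of (7.6) at the starting date. At later dates use the second bound together with (M). This gives
$$F(\lambda,\theta)\le\theta\big(\log K+C_\alpha\min(T,1/\lambda)D\theta^\alpha\big).\tag{7.7}$$

Let $k_*=\lceil\log_2T\rceil+1$. Put $\lambda_k=2^{-k}$ for $k<k_*$ and $\lambda_{k_*}=0$. For $0\le k\le k_*$ put
$$m_k=1+(2^kDB^\alpha)^{1/(1+\alpha)},\qquad\theta_k=B/m_k .$$
Then $\theta_k/2\le\theta_{k+1}\le\theta_k$ and $2^kD\theta_k^\alpha\le m_k$. For $\mu\ge\lambda_{k+1}$ we have $\min(T,1/\mu)\le2^{k+1}$, so (7.7) gives
$$F(\mu,2\theta_k)+B\le C_\alpha(m_k+\log K)\theta_k .$$
By Proposition 3.2(ii) and then (i), we pass from $(\lambda_k,\theta_k)$ to $(\lambda_{k+1},\theta_{k+1})$ in $C_\alpha(m_k+\log K)$ steps. The numbers $m_k-1$ grow geometrically, and $m_{k_*}\le5m$. Hence $(0,\theta_{k_*})$ is reached in $C_\alpha(m+\Lambda'\log K)$ steps.

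Next let $t_i=2^{-i}\theta_{k_*}$. By (7.7),
$$F(0,2t_i)\le C_\alpha(\log K+2^{-i\alpha}m)\,t_i .$$
So the first $i$ halvings of the temperature take $C_\alpha(m+i\log K)$ steps in total. By Proposition 3.2(iii), the regret is then at most $C_\alpha(\log K+m)2^{-i}B$. This is at most $\epsilon$ for some $i\le C_\alpha\Lambda'$. All temperatures used are at least $e^{-C_\alpha\Lambda'}$, and (4.1) completes the proof. ∎

### 7.5. Proof of Proposition 5.1 and Theorem 5.2

*Means.* Let $Y^k$ be the value of $\pi^k$, and suppose that $\widehat Q^{k-1}$ is unbiased for $Q^{k-1}$. Given $(X_i,A_i)$, the $i$-th term of (5.3) has mean $Q^{k-1}_i(X_i,A_i)-Y^{k-1}_i(X_i)$. Telescoping along the trajectory gives $\mathbb E\Delta^k=Q^k-Q^{k-1}$. By induction, $\mathbb E\widehat Q^l=Q^l$. The variance formula for compound Poisson sums gives
$$\mathrm{Var}\,\widehat Q^l=4^{-l}\sum_{k=0}^l\frac{\mathbb E(\Delta^k)^2}{n_k}.\tag{7.8}$$

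*Errors.* We prove by induction that
$$\|Q^*-Q^l\|\le\sigma_l\quad\text{and}\quad\|\mathrm{Var}\,\widehat Q^l\|\le\sigma_l^2.\tag{7.9}$$
For $l=0$ this follows from the choice of $\pi^0$ and from $|\Delta^0|\le T$. Suppose that it holds up to $l$.

By Chebyshev's inequality, the median of three copies of $\widehat Q^l$ misses $Q^*$ by $t$ or more with probability at most $12\sigma_l^4/t^4$. If $\pi^{l+1}$ takes an action with gap $g$, then the median for that action or for $a^*$ is off by at least $g/2$. Hence that action has probability at most
$$\min\{1,(s/g)^4\},\qquad s=5\sigma_l.\tag{7.10}$$

Since $N_i\le K$ and $D\ge1$, Assumption (M) implies $\mathbb EN_i(X_i,\delta)\le KD\delta^\beta$ for all $\delta>0$, at every date $i$ after the starting date. At such dates,
$$\mathbb E\sum_{a\ne a^*}\min\Big\{1,\frac{s^2}{g_i(X_i,a)^2}\Big\}=\int_0^1\mathbb EN_i(X_i,s/\sqrt t)\,dt\le10KD\sigma_l^\beta.\tag{7.11}$$
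The difference $Q^*_j-Q^{l+1}_j$ is the expected sum of the gaps at the dates $i>j$. Moreover, $g\min\{1,s^4/g^4\}\le s\min\{1,s^2/g^2\}$. Therefore, by (5.1),
$$0\le Q^*-Q^{l+1}\le50TKD\sigma_l^{1+\beta}\le\sigma_{l+1}.$$

We turn to the second moments. We have $\mathbb E(\Delta^0)^2\le T^2$ and $\mathbb E(\Delta^1)^2\le T^2(4T^2+2\sigma_0^2)\le6T^4$. Let $2\le k\le l+1$. Condition on $X_i$ and on $A_i\ne A'_i$, and let $g,g'$ be the gaps of these two actions. By (7.9), the $i$-th term of (5.3) has second moment at most
$$(g+g'+\sigma_{k-1})^2+2\sigma_{k-1}^2\le3(g^2+s^2)1_{A_i\ne a^*}+3(g'^2+s^2)1_{A'_i\ne a^*},$$
where now $s=5\sigma_{k-2}$. Here we used that at least one of the two actions differs from $a^*$.

Both actions obey (7.10) with this $s$. Also
$$(g^2+s^2)\min\{1,s^4/g^4\}\le2s^2\min\{1,s^2/g^2\}.$$
So (7.11) bounds the second moment of each term by $3000KD\sigma_{k-2}^{2+\beta}$. By the Cauchy–Schwarz inequality,
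$$\mathbb E(\Delta^k)^2\le C_1T^2KD\sigma_k^{2+\beta}.$$
Using $\sum_{k\ge2}2^{-k\beta/2}\le3/\beta$ and (5.1), we find
$$\sum_{k=0}^{l+1}\frac{\mathbb E(\Delta^k)^2}{n_k}\le\frac{\sigma_0^2}2+C_1T^3K^2D\sigma_0^{2+\beta}\,\frac3\beta=\sigma_0^2.\tag{7.12}$$
Together with (7.8), this completes the induction.

The levels of $\widehat Q^\infty$ are independent. By (7.9) and (7.12), its partial sums converge in $L^2$. The limit has mean $Q^*$ and variance at most $\sigma_0^2\le1$.

*Cost.* Let $d_k\ge1$ be the supremum of the expected cost of $\Delta^k$, and put $\gamma_l=\sum_{k\le l}n_kd_k\ge1$. Then $\widehat Q^l$ costs at most $4^l\gamma_l$ on average, and a decision of $\pi^{l+1}$ costs at most $3K4^l\gamma_l$. We have
$$d_0\le T(1+c_0),\qquad d_1\le T\big(1+c_0+(3K+2)\gamma_0\big),$$
so $\gamma_1\le e^{C_\alpha\Lambda}(1+c_0)$. For $k\ge2$,
$$d_k\le T(6K+3)4^{k-1}\gamma_{k-1}\le2TK4^k\gamma_{k-1}.$$
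Hence $\gamma_k\le(1+2\cdot2^{-k\beta/2})\gamma_{k-1}$. The expected cost of $\widehat Q^\infty$ is at most $\sup_k\gamma_k\le e^{6/\beta}\gamma_1$. This proves Proposition 5.1.

For Theorem 5.2, note that $\log(1/\sigma_0)\le C_\alpha\Lambda$. Take $\pi^0$ from Theorem 4.3, or from Corollary 4.2(i), with regret $\sigma_0$. To estimate $Y^*_j(x)$, average $\lceil K/\epsilon^2\rceil$ copies of $\widehat Q^\infty$ for each action and take the maximum. The mean square error is at most the sum of the variances of the averages, hence at most $\epsilon^2$. The additional powers of $K$ are absorbed in $\mathcal W$. ∎

### 7.6. Proof of Theorem 6.1

Let $n=\lfloor\min(m,T)/10\rfloor$. If $n\ge1$, put
$$q=\min\{1,D(B/(4n))^\alpha\},\qquad L=\lceil4/q\rceil\le5/q .$$
Then
$$nL\le5\max\Big\{n,\frac{4^\alpha n^{1+\alpha}}{DB^\alpha}\Big\}\le\frac T2\le T-2 .$$

*The problems.* In the first transition a label $y$ is drawn uniformly from a set of $J\ge(B/\epsilon)^2$ labels. Each date from $1$ on is an *opportunity* with probability $q$, independently, until $n$ opportunities have occurred. If the $l$-th opportunity has not occurred by date $lL$, the process moves to an absorbing state without rewards.

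At an opportunity the controller chooses a bit, and the bit $1$ costs $B/(4n)$. At all other dates there is a single action. Each label carries either no word or a secret word $W(y)\in\{0,1\}^n$. At date $T-1$ the prize $B$ is paid if all $n$ bits have been chosen and they spell $W(y)$. The state records the label, the bits chosen so far, and whether the present date is an opportunity. If $n=0$ there are no opportunities, and the prize is paid when the label carries the empty word.

Clearly $0\le Y^*\le B$, so (I) holds. To verify (M) for $n\ge1$, let $S_l$ be a sum of $l$ independent geometric waiting times with mean $1/q$. The maximal inequality for the reverse martingale $S_l/l$ gives
$$\mathbb P\big(\sup_lS_l/l>L\big)\le\frac1{qL}\le\frac14.$$
So from the start, and from every opportunity, all remaining deadlines are met with probability at least $3/4$.

Consider an opportunity at which the bits chosen so far form a prefix of $W(y)$. The correct bit has action value at least $3B/4-B/4=B/2$, and the other bit has action value at most $0$. At all other opportunities, the two action values are $0$ and $-B/(4n)$. So the non-optimal action always has gap at least $B/(4n)$. The next date is an opportunity with probability at most $q$, and (M) follows.

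The initial value is $J^{-1}\sum_yv_y$. Here $v_y=0$ for a label without a word. Otherwise $v_y\in[B/2,B]$, and $v_y$ depends only on the word.

*Two priors.* Let $\kappa=16\epsilon/B\le1/4$, $z_-=1/4$ and $z_+=1/4+\kappa$. Under $\mathbb P_\pm$, each label independently carries a uniformly distributed word with probability $z_\pm$, and no word otherwise. The two prior means of the value differ by at least $\kappa B/2=8\epsilon$. Under each prior, the value has standard deviation at most $\epsilon/2$.

By Chebyshev's inequality, the output of the algorithm identifies the prior with error probabilities at most $(1.5/4)^2<1/4$. By Pinsker's inequality, the relative entropy of the law of its transcript under $\mathbb P_+$ with respect to that under $\mathbb P_-$ is at least $1/2$.

Only calls that test a complete word for some label carry information about the prior. Suppose that the answer to such a call is not yet determined, and that $k<2^n$ different words have already failed for this label. The conditional probability of success is $s_\pm=z_\pm/(2^n-kz_\pm)$. We have
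$$\tfrac14\,2^{-n}\le s_-\le\tfrac13,\qquad0\le s_+-s_-\le\tfrac83\,\kappa\,2^{-n}.$$
So this call contributes relative entropy at most
$$\frac{(s_+-s_-)^2}{s_-(1-s_-)}\le43\kappa^22^{-n}.$$
By the chain rule, the expected number of calls under $\mathbb P_+$ is at least $2^n/(86\kappa^2)$. This exceeds the stated bound. ∎

### 7.7. Proof of Theorem 6.2

*Upper bound.* A $B$-perturbation satisfies (I) with $U$ equal to the optimal value of $\mathcal M$. A strategy with regret at most $B$ in the perturbation has regret at most $2B$ in $\mathcal M$. By (2.1), its entropy is at most $2\mathcal H(B)$. Divide all rewards by $2$ and apply Theorem 4.1 with accuracy $B/16$.

*Lower bound, first step.* For a strategy in $\mathcal M$ put $\ell_i=-\log p_i(A_i)$ and $\mathcal I=\sum_i\ell_i$, so that $\mathrm{Ent}=\mathbb E\mathcal I$. Let $L=\log(TK)\ge1$. We claim that, for $0<k<\mathcal H(B)/4-L$, some start and some strategy satisfy
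$$B\,\mathbb P(\mathcal I\ge k)-\mathrm{Reg}>B/2.\tag{7.13}$$

Suppose not, and take any strategy with $\mathrm{Reg}\le B$, started at date $t_0$. Let $t_{n+1}$ be the first $t\le T$ with $\sum_{t_n\le i<t}\ell_i\ge k$, or $\infty$ if there is none. On $\{t_n<T\}$, condition on $\zeta$ and on the history up to $X_{t_n}$. Consider the remaining strategy, modified to follow $a^*$ from $t_{n+1}$ on. Since (7.13) fails for it,
$$\mathbb P(t_{n+1}<\infty)\le\frac12\mathbb P(t_n<\infty)+\frac1B\,\mathbb E\sum_{t_n\le i<t_{n+1}\wedge T}g_i(X_i,A_i).$$
Let $Z\le T$ be the number of indices $n\ge1$ with $t_n<\infty$. Summing over $n$ gives $\mathbb EZ\le(1+\mathbb EZ)/2+1$, that is, $\mathbb EZ\le3$.

In each completed block, the terms before the last one sum to less than $k$. The terms after the last completed block also sum to less than $k$. Hence
$$\mathcal I\le(Z+1)k+ZL+\sum_i\ell_i1_{\ell_i>L}.$$
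Since $te^{-t}$ decreases for $t\ge1$, we have $\mathbb E[\ell_i1_{\ell_i>L}]\le KLe^{-L}=L/T$. Thus $\mathrm{Ent}\le4(k+L)$. Taking the supremum gives $\mathcal H(B)\le4(k+L)$, a contradiction.

For $k=0$, inequality (7.13) holds for the strategy $a^*$.

*Second step.* Fix $k\ge0$, a start and a strategy satisfying (7.13). Let $\omega$ consist of $\zeta$ and independent uniform variables $u_i$. Let $\tau_\omega$ be the deterministic strategy that takes at date $i$ the $u_i$-quantile of $p_i$. Averaging $\tau_\omega$ over $\omega$ reproduces the given strategy.

Let $b_\omega$ equal $B$ on those paths whose actions all agree with $\tau_\omega$ and for which $\mathcal I\ge k$. Let it vanish elsewhere. For a fixed path and fixed $\zeta$, agreement has probability $e^{-\mathcal I}$. So every fixed path receives a bonus with probability at most $e^{-k}$.

Let $f(\omega)\in[0,B]$ be the increase of the optimal value caused by $b_\omega$. Using $\tau_\omega$ in the perturbed problem, we see from (7.13) that $\mathbb Ef>B/2$.

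Run an algorithm of accuracy $B/8$ on the bonuses $0$ and $b_\omega$, with the same random numbers. Let $\bar N$ be its expected cost for the bonus $0$. That run is independent of $\omega$, so it queries a path with $b_\omega\ne0$ with probability at most $\bar Ne^{-k}$. If it does not, the two outputs agree, and $f(\omega)$ is at most the sum of the two absolute errors. Therefore
$$\frac B2<\mathbb Ef\le\frac B4+B\bar Ne^{-k},$$
and so $\mathcal N(\mathcal M,B)\ge e^k/4$.

If $\mathcal H(B)/4>L$, let $k$ increase to $\mathcal H(B)/4-L$. Otherwise take $k=0$. In both cases the lower bound follows. ∎
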